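\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx,hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\e}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
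\DeclareMathOperator{\diag}{diag}

\title{\bf Equilibrium Riccati Equations of Stackelberg Stochastic
Linear-Quadratic Games: Conditions for Global Well-Posedness and for Blow-Up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear closed-loop equilibrium strategies of a Stackelberg stochastic
linear-quadratic game are determined by an equilibrium Riccati equation (ERE).
L\"u, Ma and Wang \cite{LMW} proved that the ERE is solvable on every finite
horizon in three cases, which restrict the dimensions and the follower's drift
input $B_2$, diffusion input $D_2$ and control weight $R_2$. We keep their
standing assumptions: one Brownian motion, bounded deterministic coefficients,
nonnegative state weights and uniformly positive control weights.

Suppose that $(B_2,D_2,R_2)$ is continuously differentiable and that $D_2$ and
the stacked matrix $\binom{B_2}{D_2}$ have constant ranks. We prove that the
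ERE is globally solvable for every choice of the remaining data if and only if
both ranks are divisible by the state dimension and $B_2R_2^{-1}D_2^\top$ is at
each time a scalar multiple of $D_2R_2^{-1}D_2^\top$.

Sufficiency follows from an a priori estimate that also allows discontinuous
coefficients. It contains the three known cases, every game with a scalar
state, and a class of games in any dimension in which both players control the
diffusion. Necessity is proved by constructing solutions that blow up. In
particular, the standing assumptions alone do not guarantee solvability, even
for constant coefficients in dimension two. We also show that, in the known
multidimensional case, continuous differentiability can be weakened to bounded
variation, but not to differentiability or to H\"older continuity of any order
below one.
\end{abstract}

\section{Introduction}

Fix a horizon $T>0$ and a one-dimensional Brownian motion $W$ with augmented
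natural filtration $\{\mathcal F_t\}$. Write $\mathbb E_t$ for conditional
expectation given $\mathcal F_t$. The symbols $\Sn$ and $\Sn_+$ stand for the
symmetric and the positive semidefinite $n\times n$ matrices, $|\cdot|$ for the
Euclidean or operator norm, $e_1,e_2$ for the standard basis of $\R^2$, and
$\mathcal C$ for a generic constant. Time arguments are usually omitted.

A leader (Player 1) with control $u_1\in\R^{m_1}$ and a follower (Player 2) with
control $u_2\in\R^{m_2}$ steer the $\R^n$-valued state
\begin{equation}\label{state}
dX=(AX+B_1u_1+B_2u_2)\,ds+(CX+D_1u_1+D_2u_2)\,dW(s),\qquad X(t)=x,
\end{equation}
where $x$ is $\mathcal F_t$-measurable and square integrable. Player $i$ pays
\begin{equation}\label{cost}
\mathcal J_i(t,x;u_1,u_2)=\frac12\mathbb E_t\Big[\int_t^T
\big(\ip{Q_iX}{X}+\ip{R_iu_i}{u_i}\big)ds+\ip{G_iX(T)}{X(T)}\Big].
\end{equation}
Our standing assumption is that of \cite{LMW}.

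\begin{assumption}\label{H}
The functions $A,C,B_i,D_i,Q_i,R_i$ are deterministic, measurable and bounded.
The weights are symmetric, with $Q_i\ge0$, $G_i\ge0$ and $R_i\ge\delta I$ for
$i=1,2$ and some $\delta>0$.
\end{assumption}

\subsection{The solvability problem}

A leader who optimizes at the initial time may later wish to revise her plan.
The feedback Stackelberg solution of Simaan and Cruz \cite{SC} and of
Ba\c{s}ar and Haurie \cite{BH} avoids this time-inconsistency; see also
\cite{Ben}. For \eqref{state}--\eqref{cost} it leads to two coupled matrix
Riccati equations. Ba\c{s}ar and Olsder \cite{BO} and Huang and Shi \cite{HS}
solved such equations on short horizons with uncontrolled diffusion. The general
case with controlled diffusion was left open in \cite{HS}; see the account in
\cite[Section 1.1]{LMW}.

L\"u, Ma and Wang \cite{LMW} derived the same system from a notion of
closed-loop equilibrium and named it the equilibrium Riccati equation (ERE).
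Their main result \cite[Theorems 4.1 and 4.2]{LMW}, the strongest that we know
for this equation, gives a unique solution on $[0,T]$ in the following cases:
\begin{itemize}
\item[(K1)] $n=m_1=m_2=1$ and $|D_2|$ is bounded away from zero;
\item[(K2)] $n=m_1=m_2=1$ and $D_2=0$;
\item[(K3)] $D_2=0$, $\rank B_2\equiv n$, and $B_2,R_2$ are continuously
differentiable.
\end{itemize}
Apart from the dimensions, these hypotheses concern only the follower's triple
$(B_2,D_2,R_2)$. We ask for which triples such a theorem is true.

\begin{definition}
A triple $(B_2,D_2,R_2)$ on $[0,T]$, as in Assumption \ref{H}, is
\emph{universal} if the ERE has a solution on $[0,T]$ for every $m_1$ and all
$A,C,B_1,D_1,R_1,Q_1,Q_2,G_1,G_2$ satisfying Assumption \ref{H}.
\end{definition}

\subsection{Main results and approach}

Set
\begin{equation}\label{SKE}
\begin{gathered}
S=B_2R_2^{-1}B_2^\top,\qquad K=B_2R_2^{-1}D_2^\top,\qquad
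E=D_2R_2^{-1}D_2^\top,\\
r_1=\rank D_2,\qquad r_2=\rank\begin{pmatrix}B_2\\D_2\end{pmatrix}.
\end{gathered}
\end{equation}
Theorem \ref{th-iff} states that a continuously differentiable triple with
constant $r_1,r_2$ is universal if and only if, at every time,
\begin{equation}\label{U}
K\text{ is a scalar multiple of }E,\qquad\text{and}\qquad
n\text{ divides both }r_1\text{ and }r_2. \tag{U}
\end{equation}
This classifies, in particular, all constant triples. We proceed in three steps.

\smallskip
{\bf Step 1.} We prove an existence theorem that allows discontinuous
coefficients and varying ranks (Theorem \ref{th-ex}). A weighted trace of the
leader's value matrix is estimated without any information on the follower's
value matrix. The same estimate bounds the leader's gain in $L^2$, which in turn
bounds the follower's value matrix. The theorem contains (K1)--(K3) and needs
nothing beyond Assumption \ref{H} when $n=1$.

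\smallskip
{\bf Step 2.} We give a planar game with constant coefficients whose ERE blows
up (Example \ref{ex}). Its solution can be transplanted to every continuously
differentiable triple of constant ranks for which $K$ is not a multiple of $E$.

\smallskip
{\bf Step 3.} For the rank conditions we work backwards. We prescribe an
unbounded pair of value matrices and solve for the leader's coefficients. These
turn out to be bounded because the leader's value matrix grows exponentially
while the closed-loop matrices grow only polynomially. The same construction
shows that the regularity in (K3) cannot be lowered to continuity (Theorem
\ref{th-reg}).

\smallskip
Section \ref{se2} recalls the ERE and proves three lemmas. Sections \ref{se3}
and \ref{se4} state the results, Section \ref{se5} applies them to asset
management, and Section \ref{se6} contains the proofs of the theorems.

\subsection{Literature review on coupled Riccati equations}

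The closest work is \cite{LMW}, and our existence proof borrows three ideas from
it: discarding the negative square in the leader's equation, estimating the
leader's value before the follower's, and measuring in a metric built from $S$.
The dual trace estimate with $D_2\ne0$ in higher dimensions, and all the
necessity results, are new to our knowledge. The need for the rank condition in
(K3) is discussed heuristically in \cite[Remark 4.1]{LMW}.

Closely related systems describe closed-loop Nash equilibria; see Sun and Yong
\cite{SY} for the stochastic case. Sufficient conditions for their solvability
in deterministic games go back to Papavassilopoulos and Cruz \cite{PC} and
Freiling, Jank and Abou-Kandil \cite{FJA}. Fiechtner and Blanchet \cite{FB}
recently proved global solvability for a particular trading game. Finite escape
is a familiar feature of game Riccati equations with general weights \cite{Eng}.
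Our examples produce it under Assumption \ref{H}, where all weights are
nonnegative and neither cost contains the opponent's control.

\section{Preliminary}\label{se2}

\subsection{The equilibrium Riccati equation}

Write $\cL_{F,H}(P)=F^\top P+PF+H^\top PH$. For $P_1,P_2\in\Sn_+$ put
$\widehat R=R_2+D_2^\top P_2D_2$ and
\[
\begin{aligned}
\bA_0&=A-B_2\widehat R^{-1}(B_2^\top P_2+D_2^\top P_2C),&
\bB&=B_1-B_2\widehat R^{-1}D_2^\top P_2D_1,\\
\bC_0&=C-D_2\widehat R^{-1}(B_2^\top P_2+D_2^\top P_2C),&
\bD&=D_1-D_2\widehat R^{-1}D_2^\top P_2D_1.
\end{aligned}
\]
The gains and the closed-loop matrices are
\begin{equation}\label{gain}
\begin{aligned}
\Theta_1&=-(R_1+\bD^\top P_1\bD)^{-1}(\bB^\top P_1+\bD^\top P_1\bC_0),\\
\Theta_2&=-\widehat R^{-1}\big[B_2^\top P_2+D_2^\top P_2(C+D_1\Theta_1)\big],
\end{aligned}
\end{equation}
\begin{equation}\label{closed}
\begin{aligned}
\bA&=A+B_1\Theta_1+B_2\Theta_2=\bA_0+\bB\Theta_1,\\
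\bC&=C+D_1\Theta_1+D_2\Theta_2=\bC_0+\bD\Theta_1.
\end{aligned}
\end{equation}
The ERE, in the form given in \cite[Section 3.2]{LMW}, is
\begin{equation}\label{ERE}
\dot P_i+\cL_{\bA,\bC}(P_i)+Q_i+\Theta_i^\top R_i\Theta_i=0,\qquad
P_i(T)=G_i,\qquad i=1,2.
\end{equation}
A solution on an interval is a pair of locally absolutely continuous
$\Sn_+$-valued functions satisfying the equations almost everywhere.

For a bounded gain $\Theta$, let $\mathcal J(t,x;\Theta)$ be the leader's cost
when she plays $u_1=\Theta X$ and the follower replies optimally. Following
\cite[Definition 3.1]{LMW}, $\Theta$ is a \emph{closed-loop equilibrium
strategy} if
\[
\liminf_{\e\downarrow0}\ \e^{-1}\big[\mathcal J(t,x;\Theta+1_{[t,t+\e]}V)
-\mathcal J(t,x;\Theta)\big]\ge0\quad\text{a.s.}
\]
for all initial pairs $(t,x)$ and all bounded gains $V$. We use the next result
only to translate statements on the ERE into statements on the game.

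\begin{proposition}[{\cite[Theorems 3.1 and 3.2]{LMW}}]\label{pr-game}
Under Assumption \ref{H}, a closed-loop equilibrium strategy exists if and only
if \eqref{ERE} has a solution on $[0,T]$. The strategy then equals $\Theta_1$
almost everywhere, and together with the follower's response it yields a
feedback Stackelberg equilibrium.
\end{proposition}

\subsection{Preliminary results}

\begin{lemma}\label{lm-alg}
Let $P_1,P_2\in\Sn_+$.
\begin{itemize}
\item[(a)] With $\bC=C+D_1\Theta_1+D_2\Theta_2$, the gains \eqref{gain} are the
unique solution of
\begin{equation}\label{foc}
R_2\Theta_2+B_2^\top P_2+D_2^\top P_2\bC=0,\qquad
R_1\Theta_1+\bB^\top P_1+\bD^\top P_1\bC=0.
\end{equation}
In particular, $P_2\bC=0$ implies $\Theta_2^\top R_2\Theta_2=P_2SP_2$.
\item[(b)] The inverse $J=(I+EP_2)^{-1}$ exists, and
\begin{equation}\label{J}
\begin{aligned}
\bC_0&=J(C-K^\top P_2),&\bD&=JD_1,\\
\bA_0&=A-SP_2-KP_2\bC_0,&\bB&=B_1-KP_2\bD.
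\end{aligned}
\end{equation}
\item[(c)] The differential equations in \eqref{ERE} are equivalent to
\begin{align}
&\dot P_1+\cL_{\bA_0,\bC_0}(P_1)+Q_1
-\Theta_1^\top(R_1+\bD^\top P_1\bD)\Theta_1=0,\label{red1}\\
&\dot P_2+\cL_{A+B_1\Theta_1,\,C+D_1\Theta_1}(P_2)+Q_2
-\Theta_2^\top\widehat R\,\Theta_2=0.\label{red2}
\end{align}
\end{itemize}
\end{lemma}

\begin{proof}
For an arbitrary matrix $\Theta_1$, the first equation in \eqref{foc} is
equivalent to the formula for $\Theta_2$ in \eqref{gain}. It therefore gives
\eqref{closed}, and the second equation becomes the formula for $\Theta_1$. This
proves (a).

The eigenvalues of $EP_2$ are nonnegative, so $J$ exists. Still for arbitrary
$\Theta_1$, the first equation in \eqref{foc} gives
$D_2\Theta_2=-K^\top P_2-EP_2\bC$ and $B_2\Theta_2=-SP_2-KP_2\bC$. Hence
\[
\bC=J(C-K^\top P_2+D_1\Theta_1),\qquad \bA=A+B_1\Theta_1-SP_2-KP_2\bC.
\]
Comparing with \eqref{closed} proves (b).

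For (c), put $\Sigma=R_1+\bD^\top P_1\bD$ and
$Y=\bB^\top P_1+\bD^\top P_1\bC_0=-\Sigma\Theta_1$. Then
\[
\cL_{\bA,\bC}(P_1)+\Theta_1^\top R_1\Theta_1-\cL_{\bA_0,\bC_0}(P_1)
=\Theta_1^\top Y+Y^\top\Theta_1+\Theta_1^\top\Sigma\Theta_1
=-\Theta_1^\top\Sigma\Theta_1.
\]
The same expansion in $\Theta_2$ gives \eqref{red2}.
\end{proof}

The next lemma is the usual continuation argument, as in
\cite[Theorem 4.1]{LMW}.

\begin{lemma}\label{lm-max}
Under Assumption \ref{H}, solutions of \eqref{ERE} are unique, and exactly one
of the following holds: there is a solution on $[0,T]$, or there is an unbounded
solution on $(t_*,T]$ for some $t_*\in[0,T)$.
\end{lemma}

\begin{proof}
On $\Sn_+\times\Sn_+$ the two matrices inverted in \eqref{gain} are at least
$\delta I$. Thus each compact subset of $\Sn_+\times\Sn_+$ has a neighborhood
in $\Sn\times\Sn$ on which the vector field is bounded and Lipschitz, uniformly
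in time. Carath\'eodory's theorem \cite[Chapter 1]{Fil} gives a unique local
solution. It remains in $\Sn_+\times\Sn_+$, because each $P_i$ solves a linear
Lyapunov equation with nonnegative source and terminal value
\cite[Chapter 6, Lemma 7.3]{YZ}. A bounded solution on $(t_*,T]$ is Lipschitz,
so it extends to $t_*$, and beyond if $t_*>0$. The two alternatives exclude each
other by uniqueness.
\end{proof}

We call $M:[0,T]\to\Sn$ a \emph{metric} if it has bounded variation and
$\nu I\le M\le\bar\nu I$ for some constants $0<\nu\le\bar\nu$.

\begin{lemma}\label{lm-tr}
Let $M$ be a metric, and let $P:(t_*,T]\to\Sn_+$ be a locally absolutely
continuous solution of
\[
\dot P+\cL_{F,H}(P)+Q-N=0,
\]
where $F,H,N$ are locally bounded, $Q$ is bounded, and $N,Q\ge0$. Suppose that
\begin{equation}\label{dual}
FM+MF^\top+HMH^\top\le hM\quad\text{a.e.},\qquad 0\le h\in L^1(t_*,T).
\end{equation}
Then for all $t\in(t_*,T]$,
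\[
\tr P(t)+\int_t^T\tr N\,ds\le\frac{\bar\nu}{\nu}
\Big(\tr P(T)+\int_{t_*}^T\tr Q\,ds\Big)
\exp\frac{\bar\nu\|h\|_{L^1}+\operatorname{Var}M}{\nu}.
\]
\end{lemma}

\begin{proof}
Changing $M$ at countably many points, we may assume that it is right
continuous. By \eqref{dual},
\[
\tr\big(M\cL_{F,H}(P)\big)=\tr\big(P(FM+MF^\top+HMH^\top)\big)
\le\bar\nu h\tr P.
\]
Since $P$ is continuous, $d\tr(MP)=\tr(M\dot P)\,ds+\tr(P\,dM)$. Let
$\varphi(t)$ be the left side of the asserted inequality, and let
$d\mu=\nu^{-1}(\bar\nu h\,ds+|dM|)$. Integration over $(t,T]$ gives
\[
\varphi(t)\le\frac{\bar\nu}{\nu}\Big(\tr P(T)+\int_{t_*}^T\tr Q\,ds\Big)
+\int_{(t,T]}\varphi\,d\mu.
\]
Iterate this inequality. The set $\{t<s_1<\dots<s_k\le T\}$ has
$\mu^{\otimes k}$-measure at most $\mu((t,T])^k/k!$, and the result follows.
\end{proof}

\section{Global well-posedness of the ERE}\label{se3}

\begin{theorem}\label{th-ex}
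Let Assumption \ref{H} hold. Suppose that there are a metric $M$ and a
measurable scalar function $\rho\ge0$ for which one of the following holds almost
everywhere.
\begin{itemize}
\item {\bf Case (i).} For some measurable scalar functions $\theta$,
$\lambda\ge0$ and $\kappa\ge1$ with $\kappa+(\kappa-1)\theta^2\in L^1(0,T)$,
\begin{equation}\label{suff}
K=\theta E,\qquad S-\theta^2E=\rho M,\qquad \lambda M\le E\le\kappa\lambda M.
\end{equation}
\item {\bf Case (ii).} $D_1=0$ and $B_1R_1^{-1}B_1^\top=\rho M$.
\end{itemize}
Then the ERE \eqref{ERE} has a unique solution on $[0,T]$.
\end{theorem}

Case (i) involves only the follower's triple, so it implies universality. Case
(ii) involves only the leader's triple and allows any follower. The functions
$\rho$ and $\lambda$ may vanish on arbitrary measurable sets, and $\theta$ is
unrestricted where $\kappa=1$.

\begin{corollary}\label{co}
Each of the following conditions makes $(B_2,D_2,R_2)$ universal.
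\begin{itemize}
\item[(a)] $n=1$.
\item[(b)] $B_2=\beta_1\Gamma$ and $D_2=\beta_2\Gamma$, where $\beta_1,\beta_2$
are bounded measurable scalar functions and $\Gamma R_2^{-1}\Gamma^\top$ is a
metric. In particular, this holds if $D_2=0$ and $S$ is uniformly positive
definite and of bounded variation.
\item[(c)] $D_2D_2^\top$ is uniformly positive definite and
$B_2=\theta D_2+\Gamma$, where $\theta$ is a bounded measurable scalar function,
$\Gamma R_2^{-1}D_2^\top=0$, and $\Gamma R_2^{-1}\Gamma^\top$ is either
identically zero or a metric.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Take $M=\kappa=1$ and $\lambda=E$. Put $\theta=K/E$ where $E>0$, and
$\theta=0$ where $E=0$; there $K=0$ as well. Then $\rho=S-\theta^2E\ge0$ by the
Cauchy--Schwarz inequality.

(b) Take $M=\Gamma R_2^{-1}\Gamma^\top$, $\kappa=1$ and $\lambda=\beta_2^2$. Put
$(\theta,\rho)=(\beta_1/\beta_2,0)$ where $\beta_2\ne0$, and
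$(\theta,\rho)=(0,\beta_1^2)$ elsewhere.

(c) Here $K=\theta E$ and $S-\theta^2E=\Gamma R_2^{-1}\Gamma^\top$. Take
$(M,\rho)=(I,0)$ or $(\Gamma R_2^{-1}\Gamma^\top,1)$, and suitable constants
$\lambda,\kappa$.
\end{proof}

Part (a) contains (K1) and (K2), and part (b) contains (K3). Parts (b) and (c)
allow both players to control the diffusion in any dimension. By Proposition
\ref{pr-game}, in all these cases the leader has a closed-loop equilibrium
strategy, unique up to null sets, and a feedback Stackelberg equilibrium exists.

\section{Blow-up and the characterization of universal triples}\label{se4}

Corollary \ref{co}(a) does not extend to dimension two.

\begin{example}\label{ex}
Let $n=2$, $m_1=m_2=1$, $R_1=R_2=1$, $Q_1=Q_2=0$, and
\[
dX_1=(u_1+u_2)\,ds,\qquad dX_2=(u_1+u_2)\,dW,\qquad
G_1=\diag(3,5),\qquad G_2=\diag(3,0).
\]
With $\tau=s-T+1$, the solution of the ERE is
\begin{equation}\label{explicit}
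P_1=\diag(3/\tau,\,5),\qquad P_2=\diag(3/\tau,\,0).
\end{equation}
Hence the ERE is solvable on $[0,T]$, and a closed-loop equilibrium strategy
exists, exactly when $T<1$.

For later use we check \eqref{explicit} for any planar triple with
\begin{equation}\label{normal}
Se_1=e_1,\qquad K^\top e_1=e_2,
\end{equation}
keeping $A=C=0$, $B_1=e_1$, $D_1=e_2$, $R_1=1$ and $Q_1=Q_2=0$. Since
$P_2e_2=0$, we have $Je_2=e_2$. Then \eqref{J} and \eqref{gain} give
\[
\bC_0=-\tfrac3\tau e_2e_1^\top,\quad \bA_0=-\tfrac3\tau e_1e_1^\top,\quad
\bD=e_2,\quad\bB=e_1,\quad
\Theta_1=-\tfrac16\big(\tfrac3\tau-\tfrac{15}\tau\big)e_1^\top
=\tfrac2\tau e_1^\top.
\]
Thus $\bA=-\tau^{-1}e_1e_1^\top$ and $\bC=-\tau^{-1}e_2e_1^\top$. As $P_2\bC=0$,
we get $\Theta_2^\top R_2\Theta_2=9\tau^{-2}e_1e_1^\top$. The left sides of the
two equations in \eqref{ERE} are $\tau^{-2}e_1e_1^\top$ times $-3-6+5+4=0$ and
$-3-6+0+9=0$, respectively.

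Condition \eqref{normal} also holds for $D_2=R_2=I$ and
$B_2=e_1e_2^\top+e_2e_1^\top$. So blow-up can occur with constant coefficients
even when $B_2$ and $D_2$ are both invertible.
\end{example}

In this example the follower drives $X_1$ towards zero and thereby creates noise
in $X_2$, which only the leader dislikes. The leader hedges that noise, and her
hedge pushes $X_1$ away from zero again. Our main theorem identifies all the
obstructions to universality for regular triples.

\begin{theorem}\label{th-iff}
Let $(B_2,D_2,R_2)$ be as in Assumption \ref{H}. Suppose that it is continuously
differentiable, with constant ranks $r_1,r_2$, on a closed interval
$\cI\subset[0,T]$ of positive length.
\begin{itemize}
\item[(a)] If \eqref{U} fails at some point of $\cI$, the triple is not
universal. More precisely, there are remaining data satisfying Assumption
\ref{H}, with $m_1\le2$ and $R_1=I$, for which the ERE has an unbounded solution
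on some $(t_*,T]$.
\item[(b)] If $\cI=[0,T]$, the triple is universal if and only if \eqref{U}
holds at every point of $[0,T]$.
\end{itemize}
\end{theorem}

\begin{remark}
For constant triples, Theorem \ref{th-iff} has these consequences.
\begin{enumerate}
\item If $D_2=0$, the triple is universal exactly when $B_2=0$ or $\rank B_2=n$.
Thus the rank condition in (K3) is necessary unless the follower has no
influence.
\item If $D_2$ is square and invertible, the triple is universal exactly when
$B_2$ is a scalar multiple of $D_2$.
\item If $n\ge2$, the universal triples form a Lebesgue null set, since
\eqref{U} forces $K=K^\top$.
\end{enumerate}
\end{remark}

Corollary \ref{co}(b) lowers the regularity in (K3) to bounded variation.
Continuity would not be enough.

\begin{theorem}\label{th-reg}
Let $n=m_2=2$, $T=1/2$, $B_2=I$ and $D_2=0$. For every $\alpha\in(0,1)$ there is
a uniformly positive definite $R_2$, which is $\alpha$-H\"older continuous and
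differentiable at every point of $[0,T]$, such that $(B_2,D_2,R_2)$ is not
universal.
\end{theorem}

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{Global solvability of the ERE under Assumption \ref{H}}
\begin{tabularx}{\textwidth}{|l|X|X|}
\hline
{\bf Setting}&{\bf L\"u, Ma and Wang \cite{LMW}}&{\bf This paper}\\\hline
$n=1$&Scalar controls, with $D_2=0$ or $|D_2|$ bounded below&Always
solvable\\\hline
$n\ge2$, $D_2=0$&$S>0$ and $B_2,R_2\in C^1$&$S=\rho M$ with $M$ a metric;
$S>0$ and continuity do not suffice\\\hline
$n\ge2$, $D_2\ne0$&Not covered&Solvable under \eqref{suff}; blow-up is possible
in general\\\hline
Necessity&Heuristic discussion&\eqref{U} characterizes universal $C^1$ triples
of constant ranks\\\hline
\end{tabularx}
\end{table}

\begin{remark}
The results have the following limits. A particular game may be solvable although
its triple is not universal, as Case (ii) of Theorem \ref{th-ex} shows. For
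triples that are merely measurable or change rank, we do not claim that
\eqref{suff} is necessary. Our counterexamples to the rank conditions use
time-dependent remaining data, and we do not know whether constant data would
do. Finally, blow-up excludes the linear equilibria of Proposition
\ref{pr-game}; nonlinear equilibria are not considered.
\end{remark}

\section{Application}\label{se5}

We extend the asset management model of \cite[Section 5]{LMW} to $n$ accounts
and any number of risky positions. The vector of account values follows
\[
dX=(rX+B_1u_1+B_2u_2)\,ds+(D_1u_1+D_2u_2)\,dW,
\]
where $r$ is a bounded deterministic interest rate. The columns of $B_i$ and
$D_i$ list the excess returns and volatilities that the positions of Agent $i$
contribute to the accounts. For a common target $z\in\R^n$, Agent $i$ minimizes
\[
\mathbb E_t\Big[\int_t^T\ip{R_iu_i}{u_i}\,ds+\ip{G_i(X(T)-z)}{X(T)-z}\Big],
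\]
with data as in Assumption \ref{H}. As in \cite{LMW}, the shifted state
$\wt X(s)=X(s)-z\exp(-\int_s^Tr)$ turns this into
\eqref{state}--\eqref{cost} with $A=rI$ and $C=Q_1=Q_2=0$.

For one account, Corollary \ref{co}(a) gives time-consistent equilibrium controls
$u_i=\Theta_i\wt X$ on every horizon, even if volatilities jump or vanish at
times. For several accounts, suppose that the follower's positions earn a common
bounded market price of risk, so that $B_2=\theta D_2$. Suppose also that she can
adjust the exposure of every account, in the sense that $D_2D_2^\top$ is
uniformly positive definite. Then Corollary \ref{co}(c) gives the same
conclusion, whatever positions are available to the leader.

\section{Proof of the main results}\label{se6}

\subsection{Proof of Theorem \ref{th-ex}}

\begin{proof}
By Lemma \ref{lm-max}, it suffices to bound a solution on an arbitrary interval
$(t_*,T]$. At each time write $(x,y)_M=\ip{Mx}{y}$ and $\|x\|^2=(x,x)_M$. Let the
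constants $\alpha_0$ and $\gamma_0$ bound the operator norms of $A^\top$ and
$C^\top$ with respect to $\|\cdot\|$ at all times. There are three steps.

\smallskip
{\bf Step 1.} We show that in Case (i), for every $P_2\in\Sn_+$,
\begin{equation}\label{key}
\bA_0M+M\bA_0^\top+\bC_0M\bC_0^\top\le hM,\qquad
h=2\alpha_0+5\gamma_0^2\kappa+(\kappa-1)\theta^2.
\end{equation}
Put $C_\theta=C+\theta I$. By \eqref{J} and $K=\theta E$, we have
$(I+EP_2)\bC_0=C-\theta EP_2$. This gives both
$\bC_0+\theta I=JC_\theta$ and $EP_2\bC_0=C-\bC_0-\theta EP_2$. Therefore
\[
\bA_0=A-SP_2-\theta EP_2\bC_0=A-\rho MP_2+\theta(\bC_0-C).
\]
It follows that the left side of \eqref{key} equals
\begin{equation}\label{split}
AM+MA^\top-2\rho MP_2M
+\big[CMC^\top+JC_\theta MC_\theta^\top J^\top-C_\theta MC_\theta^\top\big].
\end{equation}
The first three terms together are at most $2\alpha_0M$.

To estimate the bracket, take $\|x\|=1$ and put $y=J^\top x$ and $z=x-y=P_2Ey$.
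Then $\ip{Ey}{z}\ge0$, so $\ip{Ey}{y}+\ip{Ez}{z}\le\ip{Ex}{x}$. If $\lambda>0$,
\eqref{suff} now yields
\begin{equation}\label{contr}
\|y\|^2+\|z\|^2\le\kappa.
\end{equation}
If $\lambda=0$, then $E=0$ and $y=x$, so \eqref{contr} holds again. The quadratic
form of the bracket in \eqref{split} at $x$ is
\begin{align*}
&\|C^\top x\|^2+\|C_\theta^\top y\|^2-\|C_\theta^\top x\|^2\\
&\qquad=\theta^2(\|y\|^2-1)-2\theta\big[(C^\top z,y)_M+(C^\top x,z)_M\big]
+\|C^\top y\|^2\\
&\qquad\le(\kappa-1)\theta^2-\theta^2\|z\|^2
+4\gamma_0\sqrt\kappa\,|\theta|\,\|z\|+\gamma_0^2\kappa\\
&\qquad\le(\kappa-1)\theta^2+5\gamma_0^2\kappa.
\end{align*}
This proves \eqref{key}.

\smallskip
{\bf Step 2.} We conclude in Case (i). The function $h$ is integrable, so Lemma
\ref{lm-tr} applies to \eqref{red1} with
$N=\Theta_1^\top(R_1+\bD^\top P_1\bD)\Theta_1$. Since
$\tr N\ge\delta|\Theta_1|^2$, it gives
\[
\sup_{(t_*,T]}|P_1|+\int_{t_*}^T|\Theta_1|^2ds<\infty.
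\]
Hence $2|A+B_1\Theta_1|+|C+D_1\Theta_1|^2$ is integrable on $(t_*,T)$. With this
function in place of $h$ and the metric $I$, Lemma \ref{lm-tr} applies to
\eqref{red2} and bounds $P_2$.

\smallskip
{\bf Step 3.} In Case (ii) we reverse the order. Here $\bD=0$, $\bB=B_1$ and
$B_1\Theta_1=-\rho MP_1$. For $F=A-\rho MP_1$,
\[
FM+MF^\top+CMC^\top=AM+MA^\top+CMC^\top-2\rho MP_1M\le(2\alpha_0+\gamma_0^2)M.
\]
So Lemma \ref{lm-tr}, applied to \eqref{red2}, bounds $P_2$. Since
$\widehat R\ge\delta I$, the matrices $\bA_0$ and $\bC_0$ are then bounded. Lemma
\ref{lm-tr}, applied to \eqref{red1} with the metric $I$, bounds $P_1$.
\end{proof}

\subsection{Proof of Theorem \ref{th-iff}}

We need three lemmas. The first reduces the problem to the plane. Its part (a)
is the algebraic form of the familiar Girsanov change of drift.

\begin{lemma}\label{lm-red}
In {\rm(a)} and {\rm(b)}, consider the differential equations in \eqref{ERE} on
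an interval, with locally bounded coefficients.
\begin{itemize}
\item[(a)] For a bounded measurable scalar $\theta$, the equations do not change
when $(A,C,B_1,B_2)$ is replaced by
\[
\big(A-\theta C-\tfrac12\theta^2I,\ C+\theta I,\ B_1-\theta D_1,\
B_2-\theta D_2\big).
\]
This replaces $(S,K,E)$ by $(S-\theta K-\theta K^\top+\theta^2E,\,K-\theta E,\,E)$.
\item[(b)] Let $L$ be a locally Lipschitz $2\times n$ matrix function of rank
two, and put $L^+=L^\top(LL^\top)^{-1}$. Suppose that $(\wt P_1,\wt P_2)$ solves
the planar equations with the triple $(LB_2,LD_2,R_2)$ and the data
$\wt A,\wt C,\wt B_1,\wt D_1,\wt Q_i,R_1$. Then $P_i=L^\top\wt P_iL$ solves the
equations with the triple $(B_2,D_2,R_2)$, the same $R_1$, and
\[
\begin{gathered}
A=L^+(\wt AL-\dot L),\qquad C=L^+\wt CL,\\
B_1=L^+\wt B_1,\qquad D_1=L^+\wt D_1,\qquad Q_i=L^\top\wt Q_iL.
\end{gathered}
\]
\item[(c)] Let $\theta$ be bounded and measurable, and let $L$ be Lipschitz of
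rank two, on $[0,T]$. If $(L(B_2-\theta D_2),LD_2,R_2)$ is not universal, then
neither is $(B_2,D_2,R_2)$, and the counterexample keeps its $m_1$ and $R_1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{J}, $\bD$ is unchanged and $\bB$ becomes
$\bB-\theta(D_1-EP_2\bD)=\bB-\theta\bD$. If the gains are kept, $(\bA,\bC)$
becomes $(\bA-\theta\bC-\frac12\theta^2I,\bC+\theta I)$. These replacements
leave both \eqref{foc} and the operator $\cL_{\bA,\bC}$ unchanged.

(b) The planar matrices \eqref{SKE} are $LSL^\top$, $LKL^\top$ and $LEL^\top$.
From $L(I+EP_2)=(I+\wt E\wt P_2)L$ we get $LJ=\wt JL$. Hence $L\bD=\wt\bD$ and
$L\bB=\wt\bB$ by \eqref{J}. For $\Theta_i=\wt\Theta_iL$ we have
$L\bC=\wt\bC L$ and $\dot L+L\bA=\wt\bA L$. So \eqref{foc} is its planar version
multiplied by $L$ on the right, and the $\Theta_i$ are the correct gains.
Moreover,
\[
\dot P_i+\cL_{\bA,\bC}(P_i)
=L^\top\big[\dot{\wt P}_i+\cL_{\wt\bA,\wt\bC}(\wt P_i)\big]L,
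\]
which proves (b).

(c) By Lemma \ref{lm-max}, some planar data give an unbounded solution on some
$(t_*,T]$. Lift it by (b), with $G_i=L(T)^\top\wt G_iL(T)$, and then apply (a)
with $-\theta$. Since $L,\dot L,L^+$ are bounded, the resulting data satisfy
Assumption \ref{H}. The lifted solution is unbounded because
$\wt P_i=(L^+)^\top P_iL^+$. Apply Lemma \ref{lm-max} again.
\end{proof}

The second lemma shows that it is enough to produce blow-up on a short interval.

\begin{lemma}\label{lm-loc}
Let $0\le s_0<s_1\le T$. Suppose that, for $R_1=I$, $Q_1=Q_2=0$ and some bounded
$A,C,B_1,D_1$, the differential equations in \eqref{ERE} have an unbounded
solution on $(s_0,s_1]$ with $P_1(s_1)>0$. Then $(B_2,D_2,R_2)$ is not universal.
\end{lemma}

\begin{proof}
Outside $(s_0,s_1]$ let $A,C,B_1,D_1$ vanish and let $R_1=I$, so that
$\Theta_1=0$ there. On $[0,s_0]$ put $Q_1=Q_2=0$. On $(s_1,T]$ define
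\[
\begin{aligned}
P_2(s)&=P_2(s_1),& Q_2&=\Theta_2^\top\widehat R\,\Theta_2,\\
P_1(s)&=e^{-k(s-s_1)}P_1(s_1),& Q_1&=kP_1-\cL_{\bA_0,\bC_0}(P_1).
\end{aligned}
\]
Then \eqref{red1} and \eqref{red2} hold. The matrices $\bA_0,\bC_0$ are bounded
on $(s_1,T]$ and do not depend on $k$. Since $P_1(s_1)>0$, we have $Q_1\ge0$ for
large $k$. With $G_i=P_i(T)$, the data satisfy Assumption \ref{H} and
\eqref{ERE} has an unbounded solution on $(s_0,T]$. Lemma \ref{lm-max} finishes
the proof.
\end{proof}

The third lemma is the main construction. Write $\tau=s-s_0$. A measurable
function on $(s_0,s_1]$ is called \emph{moderate} if its norm is at most
$\mathcal C\tau^{-k}$ for some $\mathcal C$ and $k$.

\begin{lemma}\label{lm-blow}
Let $n=2$ and $K=0$ on $(s_0,s_1]$. Let $\xi,\eta\in C^1((s_0,s_1];\R^2)$, let
$a$ be a moderate scalar function, and let $\omega\in\R^2$. Denote by $L$ the
matrix with rows $\xi^\top,\eta^\top$, and put
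\[
\zeta=\dot\xi-\ip{S\xi}{\eta}\eta-a\xi,\qquad
c=\ip{\xi}{(I+E\eta\eta^\top)^{-1}\omega}.
\]
Suppose that
\begin{itemize}
\item[(i)] $L$ is invertible, and $L,L^{-1},\dot L$ are moderate;
\item[(ii)] $\xi$ and $\zeta$ are bounded, and $|\xi|\ge1$;
\item[(iii)] $2a+c^2\ge5\tau^{-2}$.
\end{itemize}
Then $(B_2,D_2,R_2)$ is not universal, and there is a counterexample with $m_1=2$
and $R_1=I$.
\end{lemma}

\begin{proof}
Take $R_1=I$ and $Q_1=Q_2=0$. After decreasing $s_1$, we shall find bounded
$A,C,B_1,D_1$ for which
\begin{equation}\label{target}
P_1=e^{4/\tau}\xi\xi^\top+e^{1/\tau}\eta\eta^\top,\qquad P_2=\eta\eta^\top
\end{equation}
is a solution on $(s_0,s_1]$. Since $P_1$ is positive definite and unbounded,
Lemma \ref{lm-loc} then applies. Put $\e=e^{-1/\tau}$. The product of a moderate
function and a positive power of $\e$ is bounded and tends to zero as
$\tau\downarrow0$.

\smallskip
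{\bf Step 1.} We choose $A$ and $C$. The matrix
\[
J=(I+E\eta\eta^\top)^{-1}=I-\frac{E\eta\eta^\top}{1+\ip{E\eta}{\eta}}
\]
is moderate, and hence so is $c$. Let $b=L^{-1}e_1$. Then $\ip{\xi}{b}=1$,
$\ip{\eta}{b}=0$ and $Jb=b$. Define
\[
A=-\frac{\xi\zeta^\top}{|\xi|^2}-\e c\,b\eta^\top,\qquad
C=\omega\xi^\top+\e\,b\eta^\top.
\]
Both are bounded by (i) and (ii).

We now work with the triple $(LB_2,LD_2,R_2)$, for which $\wt K=0$, and with
\[
\wt A=(\dot L+LA)L^{-1},\quad \wt C=LCL^{-1},\quad
\wt P_1=\diag(\e^{-4},\e^{-1}),\quad \wt P_2=e_2e_2^\top.
\]
Lemma \ref{lm-red}(b) takes these back to $A$, $C$ and \eqref{target}. Using
\eqref{J}, $\xi^\top L^{-1}=e_1^\top$ and $\eta^\top L^{-1}=e_2^\top$, we obtain
\[
\wt\bA_0=\big[\dot L+L(A-S\eta\eta^\top)\big]L^{-1}
=\begin{pmatrix}a&-\e c\\a_3&a_4\end{pmatrix},\qquad
\wt\bC_0=LJCL^{-1}=\begin{pmatrix}c&\e\\c_3&0\end{pmatrix}
\]
for some moderate functions $a_3,a_4,c_3$. These matrices do not depend on the
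leader's coefficients, which are still to be chosen.

\smallskip
{\bf Step 2.} We prescribe the closed-loop matrices. Put
$\sigma=\ip{S\eta}{\eta}\ge0$, $g=\tau^{-2}+\sigma/2-a_4$, and
\[
F=\begin{pmatrix}4\tau^{-2}-a-c^2&-\e^2cg-\e^3a_3\\0&-\sigma/2\end{pmatrix},
\qquad H=\begin{pmatrix}c&\e^2g\\0&0\end{pmatrix}.
\]
All of these are moderate. We compute
\begin{align*}
\dot{\wt P}_1&=\begin{pmatrix}-4\tau^{-2}\e^{-4}&0\\0&-\tau^{-2}\e^{-1}
\end{pmatrix},&
\wt\bA_0^\top\wt P_1&=\begin{pmatrix}a\e^{-4}&a_3\e^{-1}\\
-c\e^{-3}&a_4\e^{-1}\end{pmatrix},\\
\wt P_1F&=\begin{pmatrix}(4\tau^{-2}-a-c^2)\e^{-4}&-cg\e^{-2}-a_3\e^{-1}\\
0&-\sigma\e^{-1}/2\end{pmatrix},&
\wt\bC_0^\top\wt P_1H&=\begin{pmatrix}c^2\e^{-4}&cg\e^{-2}\\
c\e^{-3}&g\e^{-1}\end{pmatrix}.
\end{align*}
Adding them gives
\begin{equation}\label{mixed}
\dot{\wt P}_1+\wt\bA_0^\top\wt P_1+\wt P_1F+\wt\bC_0^\top\wt P_1H=0.
\end{equation}
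Define $N=-\dot{\wt P}_1-\cL_{F,H}(\wt P_1)$. Since $H^\top\wt P_1H$ has entries
$c^2\e^{-4}$, $cg\e^{-2}$, $g^2$, we find
\[
N=\wt P_1^{1/2}N_0\wt P_1^{1/2},\qquad
N_0=\begin{pmatrix}2a+c^2-4\tau^{-2}&\e^{3/2}a_3\\
\e^{3/2}a_3&\tau^{-2}+\sigma-\e g^2\end{pmatrix}.
\]
By (iii), $N_0\ge(\tau^{-2}-\e g^2-\e^{3/2}|a_3|)I$. Decrease $s_1$ so that
$N_0\ge I$ on $(s_0,s_1]$.

\smallskip
{\bf Step 3.} We choose the leader's coefficients. Let
$\Theta=N_0^{1/2}\wt P_1^{1/2}$. Then $\Theta^\top\Theta=N$ and
$|\Theta^{-1}|\le\e^{1/2}$. Set
\[
\wt B_1=(F-\wt\bA_0)\Theta^{-1},\qquad
\wt D_1=(I+\wt E\wt P_2)(H-\wt\bC_0)\Theta^{-1}.
\]
Each of $B_1=L^{-1}\wt B_1$ and $D_1=L^{-1}\wt D_1$ is a moderate matrix times
$\Theta^{-1}$, so both are bounded.

By \eqref{J}, $\wt\bA_0+\wt\bB\Theta=F$ and $\wt\bC_0+\wt\bD\Theta=H$. Hence
\[
\Theta^\top\big(\Theta+\wt\bB^\top\wt P_1+\wt\bD^\top\wt P_1H\big)
=N+(F-\wt\bA_0)^\top\wt P_1+(H-\wt\bC_0)^\top\wt P_1H.
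\]
By the definition of $N$, the right side is the negative of the left side of
\eqref{mixed}, so it vanishes. As $\Theta$ is invertible, Lemma \ref{lm-alg}(a)
shows that $\wt\Theta_1=\Theta$, $\wt\bA=F$ and $\wt\bC=H$.

The equation for $\wt P_1$ is now just the definition of $N$. For $\wt P_2$, note
that $\wt P_2H=0$. Therefore
\[
\wt\Theta_2^\top R_2\wt\Theta_2=\wt P_2\wt S\wt P_2=\sigma\wt P_2,\qquad
\cL_{F,H}(\wt P_2)=-\sigma\wt P_2,\qquad \dot{\wt P}_2=0,
\]
and its equation holds too. By Lemma \ref{lm-red}(b), \eqref{target} is a
solution for the bounded data $A,C,B_1,D_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-iff}]
Condition \eqref{U} always holds when $n=1$, so in (a) we have $n\ge2$. In Steps
1--4 we construct $C^1$ functions $\theta$ and $L$ on a short interval
$[s_0,s_1]\subset\cI$, extend them to $[0,T]$ by their endpoint values, and show
that $(L(B_2-\theta D_2),LD_2,R_2)$ is not universal. Lemma \ref{lm-red}(c) then
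gives (a). The rows of $L$ are denoted by $w_1^\top,w_2^\top$.

We use the standard fact that the orthogonal projection onto the kernel of a
$C^1$ matrix function of constant rank is $C^1$. Thus any kernel vector at one
time extends locally to a $C^1$ function with values in the kernel.

\smallskip
{\bf Step 1.} Suppose that $K$ is not a multiple of $E$ at some $s_*\in\cI$. At
this time there is a vector $w$ with $K^\top w\notin\R Ew$. Indeed, otherwise
$K^\top$ vanishes on $\ker E$, and $Ew\mapsto K^\top w$ is a well-defined linear
map of the range of $E$ for which every nonzero vector is an eigenvector. Such a
map is scalar, a contradiction.

If $E(s_*)w\ne0$, put $w_1=w$ and $\theta=\ip{Kw}{w}/\ip{Ew}{w}$ near $s_*$. If
$E(s_*)w=0$, put $\theta=0$ and extend $w$ to a $C^1$ function $w_1$ with
$Ew_1=0$; then $D_2^\top w_1=0$, and so $Kw_1=0$. Replace $B_2$ by
$B_2-\theta D_2$. In both cases, on an interval $[s_0,s_1]$ containing $s_*$, the
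vector $q=K^\top w_1$ now satisfies
\[
q\ne0,\qquad \ip{q}{w_1}=0.
\]
Since $q=D_2R_2^{-1}B_2^\top w_1$, we have $B_2^\top w_1\ne0$. Rescale $w_1$, and
with it $q$, so that $\ip{Sw_1}{w_1}=1$. Put
\[
w_2=|q|^{-2}\big(q-\ip{q}{Sw_1}w_1\big).
\]
Then $LSw_1=e_1$ and $LK^\top w_1=e_2$. So $L$ has rank two and the planar triple
satisfies \eqref{normal} on $[s_0,s_1]$. By Example \ref{ex}, the pair
\eqref{explicit} with $\tau=s-s_0$ is an unbounded solution on $(s_0,s_1]$, and
Lemma \ref{lm-loc} applies.

\smallskip
{\bf Step 2.} From now on let $K=\theta E$ throughout $\cI$. We may take
$\theta=\tr K/\tr E$ if $r_1>0$, and $\theta=0$ if $r_1=0$. Thus $\theta$ is
$C^1$. Put $S_0=S-\theta^2E$. Then
\[
\begin{pmatrix}B_2-\theta D_2\\D_2\end{pmatrix}R_2^{-1}
\begin{pmatrix}B_2-\theta D_2\\D_2\end{pmatrix}^{\!\top}
=\begin{pmatrix}S_0&0\\0&E\end{pmatrix}.
\]
So $S_0\ge0$, $\rank E=r_1$ and $\rank S_0=r_2-r_1$. Consequently, \eqref{U} is
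now equivalent to the following statement:
\begin{equation}\label{dich}
\text{each of $S_0$ and $E$ is either zero on $\cI$ or positive definite on
$\cI$.}
\end{equation}
For any $L$, the matrices \eqref{SKE} of the planar triple are $LS_0L^\top$, $0$
and $LEL^\top$. Steps 3 and 4 cover the two ways in which \eqref{dich} can fail.

\smallskip
{\bf Step 3.} Suppose that $0<\rank S_0<n$. On a short interval choose $C^1$
functions with $\ip{S_0w_1}{w_1}=1$, $S_0w_2=0$ and $w_2\ne0$. Then $L$ has rank
two and $LS_0L^\top=e_1e_1^\top$. Apply Lemma \ref{lm-blow} to the planar triple
with
\[
\xi=(\tau^2,1)^\top,\qquad\eta=(1,-3\tau^{-4})^\top,\qquad a=3\tau^{-2},\qquad
\omega=0.
\]
Its hypotheses hold because
\[
\det(\xi,\eta)=-1-3\tau^{-2},\qquad\zeta=(2\tau-\tau^2-3,\,0)^\top,\qquad
2a+c^2=6\tau^{-2}.
\]

\smallskip
{\bf Step 4.} Suppose that $S_0$ is zero or positive definite, and that
$0<\rank E<n$. On a short interval choose $C^1$ functions with
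$\ip{Ew_1}{w_1}=1$, $Ew_2=0$ and $w_2\ne0$. If $S_0>0$, subtract a multiple of
$w_2$ from $w_1$ to obtain $\ip{S_0w_1}{w_2}=0$, and then rescale $w_2$ so that
$\ip{S_0w_2}{w_2}=\ip{S_0w_1}{w_1}$. In either case $L$ has rank two,
$LEL^\top=e_1e_1^\top$, and $LS_0L^\top$ is a scalar multiple of $I$. Apply Lemma
\ref{lm-blow} to the planar triple with
\[
\xi=(1,-\tau)^\top,\qquad\eta=(1,\tau^{-1})^\top,\qquad a=0,\qquad\omega=6e_2.
\]
Here $\det(\xi,\eta)=\tau+\tau^{-1}$. Since $\ip{\xi}{\eta}=0$, we have
$\zeta=-e_2$. Finally,
$(I+e_1e_1^\top\eta\eta^\top)^{-1}\omega=(-3\tau^{-1},6)^\top$, so
$c^2=(3\tau^{-1}+6\tau)^2\ge9\tau^{-2}$. The hypotheses hold, and (a) is proved.

\smallskip
{\bf Step 5.} Necessity in (b) follows from (a). Conversely, let \eqref{U} hold
on $\cI=[0,T]$. By Step 2, $\theta$ and $S_0$ are $C^1$ and \eqref{dich} holds.
Take $(M,\rho)=(S_0,1)$ if $S_0>0$, and $(M,\rho)=(I,0)$ if $S_0=0$. If $E=0$,
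take $\lambda=0$ and $\kappa=1$. If $E>0$, compactness gives constants
$\lambda>0$ and $\kappa\ge1$ with $\lambda M\le E\le\kappa\lambda M$. Thus Case
(i) of Theorem \ref{th-ex} applies, and the triple is universal.
\end{proof}

\subsection{Proof of Theorem \ref{th-reg}}

\begin{proof}
Choose an integer $k\ge2$ with $k/(k+2)\ge\alpha$. For $0<s\le1/2$ put
\[
\phi=-\frac{4s^{-k-1}}{k+1},\qquad
\xi=\begin{pmatrix}\cos\phi\\\sin\phi\end{pmatrix},\qquad
\chi=\begin{pmatrix}-\sin\phi\\\cos\phi\end{pmatrix},\qquad
S=I+s^k(\xi\chi^\top+\chi\xi^\top).
\]
Let $S(0)=I$ and $R_2=S^{-1}$, which agrees with \eqref{SKE}. The eigenvalues
$1\pm s^k$ of $S$ lie in $[3/4,5/4]$.

\smallskip
{\bf Step 1.} We check the regularity. The function $S$ is smooth on $(0,1/2]$,
and it is differentiable at $0$ because $|S(s)-I|=s^k$. Since
$\dot\phi=4s^{-k-2}$, we have $|\dot S(s)|\le\mathcal Cs^{-2}$. For
$0\le s<t\le1/2$ it follows that
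\[
|S(t)-S(s)|\le\mathcal C\min\{t^k,\,(t-s)t^{-2}\}\le\mathcal C(t-s)^{k/(k+2)}.
\]
Here the bound by $(t-s)t^{-2}$ comes from the derivative when $s\ge t/2$, and is
trivial when $s<t/2$. The last inequality takes a weighted geometric mean. Matrix
inversion is smooth on $\{\frac34I\le S\le\frac54I\}$, so $R_2$ has the asserted
regularity.

\smallskip
{\bf Step 2.} We apply Lemma \ref{lm-blow} with $s_0=0$, the function $\xi$ above,
and
\[
a=3s^{-2},\qquad\omega=0,\qquad
\eta=s(\dot\xi-a\xi)=s(\dot\phi\chi-a\xi).
\]
Since $S\xi=\xi+s^k\chi$, we have $\ip{S\xi}{\eta}=s(s^k\dot\phi-a)=s^{-1}$.
Hence $\zeta=0$. Also $|\xi|=1$, $2a+c^2=6s^{-2}$ and
$\det(\xi,\eta)=4s^{-k-1}$, and $\xi,\eta$ and their first derivatives are
moderate. All the hypotheses hold, so the triple is not universal.
\end{proof}

\end{document}
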